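# On the deformation classes of real tensors with the same higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract** Two real tensors with the same higher-order singular values need not be orthogonally equivalent. We ask whether they become so after a continuous deformation that keeps all these singular values fixed. Over the complex numbers this is always possible. Over the reals it is not, and we classify the obstruction. For every format and every feasible choice of singular values, the deformation classes correspond bijectively to the real forms of a single complex tensor, which is determined up to unitary equivalence by its own singular values. It follows that in format $n_1\ge\dots\ge n_d$ there are at most $3^{(n_3-1)+\dots+(n_d-1)}$ classes, however large $n_1$ and $n_2$ are. For $d=3$ and $n_1\ge n_2n_3$, at least $3^{\lfloor n_3/2\rfloor}$ classes occur on an open set of tensors. For $2\times\dots\times2$ tensors there are one or two classes, and an explicit inequality decides which.

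**Mathematics Subject Classification** 15A18 · 15A69 · 14P25 · 53D20

## 1 Introduction and problem statement

A tensor of order $d$ has $d$ principal matricizations. Their singular values, called the higher-order singular values, govern its approximability in the Tucker format. Hackbusch and Uschmajew [9] raised two questions about them: which values are feasible, and what do the tensors sharing given values look like? The first question is a form of the quantum marginal problem and has been studied extensively [4, 10, 14, 15]. Its answer is the same for real and complex tensors [19]. On the second question, it is shown in [9] that tensors with the same singular values need not be orthogonally equivalent, and a dimension count suggests that they come in large families.

This leaves room for a weaker version of the familiar statement for matrices. Can any two tensors with the same higher-order singular values be *deformed* into each other, up to orthogonal equivalence, without changing these values on the way? If not, then no continuous procedure that preserves the singular values can reach all solutions of the inverse problem from one starting point, even up to equivalence.

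For complex tensors the answer is yes, by Kirwan's connectedness theorem for moment maps [13]. The closest general result in the real case is due to Baird and Heydari [2]. They compute mod 2 Betti numbers of real symplectic quotients under a hypothesis, 2-primitivity, which in our setting would force a single class. Connectedness has also been studied for planar polygons [12] and for frames [17], and the complex $2\times2\times2$ tensors with given singular values are described in [20]. We know of no classification or count of the components for real tensors. We prove the following.

- Every feasible configuration of singular values has an associated *rigid* configuration, realized by only one complex tensor up to unitary equivalence. The deformation classes correspond to the real forms of that tensor (Sect. 2.3). No genericity is assumed.
- In format $n_1\ge\dots\ge n_d$ there are at most $3^m$ classes, where $m=\sum_{j\ge3}(n_j-1)$ (Sect. 3.1).
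- If $n_1\ge n_2\cdots n_d$, then on an open set of tensors there are at least $3^{\lfloor n_3/2\rfloor}$ classes when $d=3$, and at least $3^{m/6}$ when $n_d\ge3$ (Sect. 3.2). In these cases the exponent of the upper bound is sharp up to a constant factor.
- For $2\times\dots\times2$ tensors of any order, we determine the number of classes for every feasible configuration (Sect. 3.3).

### 1.1 Notation and basic facts

Let $d\ge3$ and $n_1\ge\dots\ge n_d\ge1$. Write $V=\mathbb R^{n_1\times\dots\times n_d}$ and $V_{\mathbb C}=\mathbb C^{n_1\times\dots\times n_d}$. The $j$th principal matricization of $\mathbf X$ is $M^{(j)}_{\mathbf X}$, and $G^{(j)}_{\mathbf X}=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^*$ is its Gram matrix.

The group $\mathrm{GL}=\prod_j\mathrm{GL}(n_j,\mathbb C)$ acts by multilinear matrix multiplication. We denote by $\mathrm U$, $\mathrm O$, $\mathrm B$ and $\mathrm D$ its subgroups of tuples of unitary, real orthogonal, lower triangular, and diagonal $\pm1$ matrices, respectively.

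We work with squared singular values and do not normalize. A *configuration* is a tuple $\Lambda=(\lambda^{(1)},\dots,\lambda^{(d)})$ of nonincreasing nonnegative vectors $\lambda^{(j)}\in\mathbb R^{n_j}$ with a common sum $|\Lambda|$. The eigenvalues of the Gram matrices of $\mathbf X$ form a configuration $\Lambda_{\mathbf X}$. Put

$$
\mathscr S_\Lambda=\{\mathbf X\in V:\Lambda_{\mathbf X}=\Lambda\},\qquad
\mathscr H_\Lambda=\{\mathbf X\in V: G^{(j)}_{\mathbf X}=\operatorname{diag}\lambda^{(j)}\text{ for all }j\},
$$

and define $\mathscr S^{\mathbb C}_\Lambda$ and $\mathscr H^{\mathbb C}_\Lambda$ in $V_{\mathbb C}$ in the same way. The set of *feasible* configurations, those with $\mathscr S_\Lambda^{\mathbb C}\neq\emptyset$, is denoted by $\mathfrak F$.

For a $\mathrm D$-invariant semialgebraic set $\mathscr A\subseteq V$, let $\Pi(\mathscr A)$ be the set of its connected components modulo $\mathrm D$. Let $\mathrm O_\Lambda\subseteq \mathrm O$ consist of the tuples commuting with $(\operatorname{diag}\lambda^{(j)})_j$.

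**Lemma 1.1** *The inclusion $\mathscr H_\Lambda\subseteq\mathscr S_\Lambda$ induces a bijection $\Pi(\mathscr H_\Lambda)\to\Pi(\mathscr S_\Lambda)$.*

*Proof* The group $\mathrm D$ meets every component of $\mathrm O_\Lambda$ and of $\mathrm O$. Hence the two sets in question are the sets of components of $\mathscr H_\Lambda/\mathrm O_\Lambda$ and $\mathscr S_\Lambda/\mathrm O$. By the higher-order singular value decomposition, the natural continuous map between these compact Hausdorff spaces is bijective. It is therefore a homeomorphism. ∎

### 1.2 The deformation problem

**Definition 1.2** Two tensors $\mathbf X,\mathbf Y\in\mathscr S_\Lambda$ belong to the same *deformation class* if a path in $\mathscr S_\Lambda$ joins $\mathbf X$ to a tensor orthogonally equivalent to $\mathbf Y$. The number of classes is denoted by $\nu(\Lambda)$.

Components of semialgebraic sets are path connected, so the classes are the elements of $\Pi(\mathscr S_\Lambda)$. By Lemma 1.1, $\nu$ does not change when we pass to a larger format by padding with zeros.

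**Problem 1.3** (*Deformation classes*) Given $\Lambda\in\mathfrak F$, what distinguishes the deformation classes, and how large can $\nu(\Lambda)$ be?

In one situation the answer is visible at once.

**Definition 1.4** A configuration $\Lambda$ is *rigid* if $\mathscr S^{\mathbb C}_\Lambda$ is a single $\mathrm U$-orbit. The *real forms* of a $\mathrm U$-orbit, or of a tensor in it, are the $\mathrm O$-orbits of the real tensors that it contains.

An orbit has finitely many real forms (see Proposition 3.2), and they are compact. So for a rigid configuration the deformation classes are exactly the real forms. The next section reduces every case to this one.

## 2 Reduction to rigid configurations

### 2.1 Triangular semi-invariants

A nonzero polynomial $g$ on $V_{\mathbb C}$ is a *semi-invariant of weight* $\omega=(\omega^{(1)},\dots,\omega^{(d)})$ if

$$
g(b\cdot\mathbf X)=\prod_{j,k}\big(b^{(j)}_{kk}\big)^{\omega^{(j)}_k}\,g(\mathbf X)\qquad\text{for all } b\in\mathrm B .
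$$

The weight is an integral configuration with $|\omega|=\deg g$. The semi-invariants span a finitely generated algebra [7]. Since $\mathrm B$ is connected, their irreducible factors are again semi-invariants.

We can therefore fix pairwise nonproportional irreducible semi-invariants $g_1,\dots,g_s$, of weights $\omega_1,\dots,\omega_s$, that generate this algebra. Any finitely many irreducible semi-invariants may be included in the list. Every semi-invariant of weight $\omega$ is a linear combination of monomials $\prod_l g_l^{c_l}$ with $\sum_l c_l\omega_l=\omega$. Put

$$
C(\mathbf X)=\operatorname{cone}\{\omega_l: g_l(\mathbf X)\ne0\}.
$$

We use three known results.

**(F1)** The closure of $\mathrm B\cdot\mathbf X$ meets $\mathscr H_\Lambda^{\mathbb C}$ if and only if $\Lambda\in C(\mathbf X)$. This is the theorem of Guillemin and Sjamaar [8, Theorem 2.1], applied to the orbit closure in $\mathbb P(V_{\mathbb C})$. In particular, $\mathfrak F=\operatorname{cone}\{\omega_1,\dots,\omega_s\}$.

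**(F2)** Let $\mathrm U$ act on a compact connected Kähler manifold $\mathscr M$ by holomorphic isometries, with moment map $\mu$. Let $\mathscr M^{ss}$ be the set of points whose $\mathrm{GL}$-orbit closure meets $\mu^{-1}(0)$. Then the negative gradient flow of $\|\mu\|^2$ defines a deformation retraction of $\mathscr M^{ss}$ onto $\mu^{-1}(0)$. See [6, 13] and [16, Theorem 1.1].

**(F3)** Let $\Lambda\ne0$ be integral, and let $R_{N\Lambda}$ be the span of the semi-invariants of weight $N\Lambda$. Then $\mathscr S^{\mathbb C}_\Lambda/\mathrm U$ is homeomorphic to the projective variety $\operatorname{Proj}\bigoplus_{N\ge0}R_{N\Lambda}$. This is the Kirwan–Ness theorem [13, 18]; for the identification of the graded ring, see [8, proof of Theorem 3.5].

### 2.2 Essential semi-invariants

**Definition 2.1** An irreducible semi-invariant is *essential* for $\Lambda\in\mathfrak F$ if it has no zero on $\mathscr H_\Lambda^{\mathbb C}$.

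For an irreducible semi-invariant $g$, let $C_g$ be the cone generated by the weights of those $g_l$ that are not proportional to $g$. The next lemma adapts the familiar description of the fixed part of a divisor on a Mori dream space; compare [11].

**Lemma 2.2** *Let $\Lambda\in\mathfrak F$.*

(i) *An irreducible semi-invariant $g$ is essential if and only if $\Lambda\notin C_g$. Hence, up to scalars, the essential semi-invariants are the $g_i$ with $i$ in a set $I=I(\Lambda)\subseteq\{1,\dots,s\}$.*

(ii) *Let $a,c\in\mathbb R^s$ be nonnegative, with $a$ supported on $I$. If $\sum_l a_l\omega_l=\sum_l c_l\omega_l$, then $a=c$.*

*Proof* (i) If $g(\mathbf Y)=0$ for some $\mathbf Y\in\mathscr H^{\mathbb C}_\Lambda$, then (F1) gives $\Lambda\in C(\mathbf Y)\subseteq C_g$. Conversely, a general point $\mathbf X$ of the irreducible hypersurface $g=0$ has $C(\mathbf X)=C_g$. If $\Lambda\in C_g$, then the closure of $\mathrm B\cdot \mathbf X$ meets $\mathscr H^{\mathbb C}_\Lambda$, and $g$ vanishes on this closure. Finally, if $g$ is not proportional to a generator, then $C_g=\mathfrak F$.

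(ii) Suppose that $v=c-a\neq0$. Since $\sum_l v_l|\omega_l|=0$ and all $|\omega_l|$ are positive, $v$ has a negative entry. All its negative entries have indices in $I$. Write $\Lambda=\sum_l b_l\omega_l$ with $b\ge0$, and take the largest $t\geq0$ for which $b+tv\ge0$. This vector still represents $\Lambda$, and it vanishes at some $i\in I$. That contradicts (i). ∎

We associate with $\Lambda$ the objects

$$
f_\Lambda=\prod_{i\in I(\Lambda)}g_i,\qquad
\Lambda^\flat=\sum_{i\in I(\Lambda)}\omega_i,\qquad
\Omega_\Lambda=\{\mathbf X\in V:f_\Lambda(\mathbf X)\ne0\}.
$$

Apart from a scalar factor in $f_\Lambda$, they do not depend on the choice of generators. If $I(\Lambda)$ is empty, then $f_\Lambda=1$ and $\Lambda^\flat=0$. The set $\Omega_\Lambda$ is open, dense and $\mathrm D$-invariant.

**Proposition 2.3** *For $\Lambda\in\mathfrak F$, the inclusion $\mathscr H_\Lambda\subseteq\Omega_\Lambda$ induces a bijection $\Pi(\mathscr H_\Lambda)\to\Pi(\Omega_\Lambda)$.*

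*Proof* The case $\Lambda=0$ is trivial, so we may assume $|\Lambda|=1$. We pass through the intermediate set

$$
\mathscr U=\{\mathbf X\in V:\Lambda\in C(\mathbf X)\}.
$$

By Lemma 2.2(i), $\mathscr U\subseteq\Omega_\Lambda$, and at least two of the generators vanish at each point of $\Omega_\Lambda\setminus\mathscr U$. The generators are pairwise coprime. So this difference lies in a real algebraic set of codimension at least two, whose removal does not disconnect any connected open set. Hence $\Pi(\mathscr U)\to\Pi(\Omega_\Lambda)$ is bijective.

To compare $\mathscr U$ with $\mathscr H_\Lambda$, let $\mathscr O$ be the orbit of $H_0=(\operatorname{diag}\lambda^{(j)})_j$ under conjugation by $\mathrm U$. It is a product of flag manifolds. It carries the standard Kähler structure with moment map $H\mapsto -H$, and the complexified action of $\mathrm B$ fixes $H_0$. On $\mathscr M=\mathbb P(V_{\mathbb C})\times\mathscr O$ the moment map is

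$$
\mu([\mathbf X],H)=\big(G^{(j)}_{\mathbf X}/\|\mathbf X\|_F^2-H^{(j)}\big)_j .
$$

Since $\mathrm{GL}=\mathrm U\mathrm B$ and $\mathrm U$ is compact, the $\mathrm{GL}$-orbit closure of $([\mathbf X],H_0)$ is $\mathrm U\cdot(\overline{\mathrm B\cdot[\mathbf X]}\times\{H_0\})$. By (F1), this point lies in $\mathscr M^{ss}$ exactly when $\Lambda\in C(\mathbf X)$.

Complex conjugation is an isometry of $\mathscr M$ that preserves $\|\mu\|^2$. So the deformation retraction in (F2) restricts to an $\mathrm O$-equivariant one on real points, as in [2, Proposition 3]. The real points of $\mathscr O$ form the single orbit $\mathrm O/\mathrm O_\Lambda$, and $\mathrm O_\Lambda$ contains an element acting as $-1$ on $V$. The real points of $\mathscr M$ modulo $\mathrm O$ are therefore the unit sphere of $V$ modulo $\mathrm O_\Lambda$.

We obtain a deformation retraction of $\{\mathbf X\in\mathscr U:\|\mathbf X\|_F=1\}/\mathrm O_\Lambda$ onto $\mathscr H_\Lambda/\mathrm O_\Lambda$. As $\mathscr U$ is invariant under scaling and $\mathrm D$ meets every component of $\mathrm O_\Lambda$, the map $\Pi(\mathscr H_\Lambda)\to\Pi(\mathscr U)$ is bijective. ∎

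### 2.3 The classification

**Theorem 2.4** *For every $\Lambda\in\mathfrak F$, the configuration $\Lambda^\flat$ is rigid, and the deformation classes in $\mathscr S_\Lambda$ are in bijection with the real forms of the orbit $\mathscr S^{\mathbb C}_{\Lambda^\flat}$.*

*The class of $\mathbf X\in\mathscr H_\Lambda$ corresponds to the real form of $\mathbf Y\in\mathscr H_{\Lambda^\flat}$ if and only if $\mathbf X$ can be joined to a point of $\mathrm D\cdot\mathbf Y$ by a path in $V$ on which $f_\Lambda$ does not vanish.*

*Proof* The zero configuration is rigid. If $\Lambda^\flat\ne0$, then by Lemma 2.2(ii) the only monomial in the generators with weight $N\Lambda^\flat$ is $f_\Lambda^N$. Thus $\bigoplus_N R_{N\Lambda^\flat}=\mathbb C[f_\Lambda]$, and (F3) shows that $\Lambda^\flat$ is rigid.

Lemma 2.2(ii) also says that the defining sum is the only representation of $\Lambda^\flat$ as a nonnegative combination of the $\omega_l$. By part (i), $I(\Lambda^\flat)=I(\Lambda)$, and so $\Omega_{\Lambda^\flat}=\Omega_\Lambda$. Lemma 1.1 and Proposition 2.3 now give bijections

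$$
\Pi(\mathscr S_\Lambda)\leftarrow\Pi(\mathscr H_\Lambda)\to\Pi(\Omega_\Lambda)\leftarrow\Pi(\mathscr H_{\Lambda^\flat})\to\Pi(\mathscr S_{\Lambda^\flat}),
$$

all induced by inclusions. The last set is the set of real forms. ∎

In particular, a tensor family of any dimension has the same classes as one that consists of finitely many orbits. A large number of classes also survives perturbation of the singular values.

**Corollary 2.5** *For every $k$, the set $\{\mathbf X\in V:\nu(\Lambda_{\mathbf X})\ge k\}$ is open.*

*Proof* The cones $C_{g_i}$ are closed. Hence $I(\Lambda')\supseteq I(\Lambda)$ for all feasible $\Lambda'$ near $\Lambda$. Then $\Omega_{\Lambda'}$ is a dense subset of $\Omega_\Lambda$, so $\Pi(\Omega_{\Lambda'})\to\Pi(\Omega_\Lambda)$ is surjective. The claim follows from the continuity of $\mathbf X\mapsto\Lambda_{\mathbf X}$. ∎

## 3 The number of deformation classes

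Throughout this section, $m=\sum_{j=3}^d(n_j-1)$.

### 3.1 A bound independent of the two largest modes

Real forms are classically described by the Galois cohomology of a stabilizer; see [21], and [1] for quotients in invariant theory. We show that only the action of the stabilizer on the last $d-2$ modes matters, and then count. The count needs a fact about permutations. Write $c(\sigma)$ for the number of cycles of $\sigma$, including fixed points.

**Lemma 3.1** *For every $2$-subgroup $W$ of the symmetric group $S_n$,*

$$
\beta(W):=\sum_{\sigma\in W,\ \sigma^2=1}2^{c(\sigma)-1}\le3^{n-1}.
$$

*Proof* We may take $W$ to be a Sylow subgroup and use induction, the case $n=1$ being clear. If $n$ is not a power of two, then $W=W'\times W''$ with factors acting on complementary sets. So $\beta(W)=2\beta(W')\beta(W'')\le2\cdot3^{n-2}$.

Otherwise $n=2r$ and $W=W'\wr S_2$, where $|W'|=2^{r-1}$. Exactly $|W'|$ involutions exchange the two halves, and each has $r$ cycles. Hence $\beta(W)=2\beta(W')^2+4^{r-1}\le 3\cdot 9^{r-1}$. ∎

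**Proposition 3.2** *Every $\mathrm U$-orbit in $V_{\mathbb C}$ has at most $3^m$ real forms.*

*Proof* We may assume that the orbit contains a real tensor $\mathbf R$. Let $\Gamma$ be the projection of its stabilizer in $\mathrm U$ to $\prod_{j\ge3}\mathrm U(n_j)$, acting on $\bigoplus_{j\ge3}\mathbb C^{n_j}$. It contains the $(d-2)$-dimensional torus $Z$ of tuples of scalars, because these can be compensated in the first mode.

Let $\kappa$ be complex conjugation. Since $\mathbf R$ is real, $\hat\Gamma=\Gamma\cup\Gamma\kappa$ is a compact group of real linear maps. Two involutions in $\Gamma\kappa$ that are conjugate in $\hat\Gamma$ are conjugate under $\Gamma$, since a conjugating element can be multiplied by one of them.

*Step 1: real forms inject into conjugacy classes of involutions in $\Gamma\kappa$.* If $\mathbf Y=u\cdot\mathbf R$ is real, with $u\in\mathrm U$, then $u^{-1}\bar u$ fixes $\mathbf R$. So $(u_j^{-1}\bar u_j)_{j\ge3}\,\kappa$ is an involution in $\Gamma\kappa$. As $u$ runs through all choices for the given $\mathbf Y$, this involution runs through one $\Gamma$-conjugacy class. The class depends only on the $\mathrm O$-orbit of $\mathbf Y$.

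Suppose that $\mathbf Y=u\cdot \mathbf R$ and $\mathbf Y'=u'\cdot\mathbf R$ give the same class. We can choose $u,u'$ so that the involutions agree. Then $u'_ju_j^{-1}$ is real for $j\ge3$. After an orthogonal transformation we may thus assume $\mathbf Y'=(v_1,v_2,I,\dots,I)\cdot\mathbf Y$ with unitary $v_1,v_2$.

Let $Y_\alpha$ and $Y'_\alpha$ be the real $n_1\times n_2$ slices of the two tensors, and set

$$
\hat Y_\alpha=\begin{pmatrix}0&Y_\alpha\\Y_\alpha^{\mathsf T}&0\end{pmatrix},\qquad
Q=\begin{pmatrix}v_1&0\\0&\bar v_2\end{pmatrix},
$$

with $\hat Y'_\alpha$ defined likewise. Then $\hat Y'_\alpha Q=Q\hat Y_\alpha$ for all $\alpha$. The same relations hold with $Q$ replaced by $L=\operatorname{Re}Q+t\operatorname{Im}Q$. This matrix is invertible for some real $t$, since its determinant is a polynomial in $t$ that is nonzero at $t=\mathrm i$.

Transposing the relations shows that $L^{\mathsf T}L$ commutes with every $\hat Y_\alpha$. So the block diagonal orthogonal matrix $L(L^{\mathsf T}L)^{-1/2}$ satisfies them too. Hence $\mathbf Y$ and $\mathbf Y'$ are orthogonally equivalent.

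*Step 2: passage to a Sylow subgroup.* Every involution $\tau\in\hat\Gamma$ normalizes a maximal torus. Indeed, take a maximal abelian subspace $\mathfrak a$ of the $(-1)$-eigenspace of $\operatorname{Ad}\tau$, and a maximal abelian subalgebra $\mathfrak t\supseteq\mathfrak a$. For $x\in\mathfrak t$, the element $x-\operatorname{Ad}\tau(x)$ lies in that eigenspace and commutes with $\mathfrak a$, so it lies in $\mathfrak a$. Thus $\mathfrak t$ is invariant.

Fix a maximal torus $T$, which necessarily contains $Z$, and let $N$ be its normalizer in $\hat\Gamma$. Let $P\subseteq N$ be the preimage of a Sylow $2$-subgroup of the finite group $N/T$. Maximal tori are conjugate, and so are Sylow subgroups. Hence every involution is conjugate to one in $P$.

Put $P_0=P\cap\Gamma$. Let $A$ be maximal among the abelian normal subgroups of $P$ with $T\subseteq A\subseteq P_0$. Then $A$ equals its centralizer $C$ in $P_0$. Otherwise the nontrivial normal subgroup $C/A$ of the finite $2$-group $P/A$ would contain a nontrivial central element, and a representative could be adjoined to $A$.

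*Step 3: counting.* The group $P$ permutes the joint eigenspaces of $A$ in $\mathbb C^{n_j}$, of which there are at most $n_j$. It acts on them through a $2$-group $W_j$. Two elements of $P\setminus P_0$ that induce the same permutations differ by an element of $P_0$ commuting with $A$, and hence by an element of $A$.

Fix an involution $\tau\in P\setminus P_0$, inducing $(\sigma_3,\dots,\sigma_d)$. The involutions in $A\tau$ are the elements $a\tau$ with $a$ in

$$
A'=\{a\in A:\tau a\tau=a^{-1}\}.
$$

Conjugation by $b\in A'$ sends $a\tau$ to $b^2a\tau$. So these involutions lie in at most $|A'/A'^2|$ conjugacy classes, where $A'^2$ is the subgroup of squares.

Since $\tau$ is antilinear, $a\in A$ lies in $A'$ exactly when it acts by the same scalar on $E$ and $\tau E$ for each joint eigenspace $E$. Therefore $Z\subseteq A'^2$, and $A'/Z$ is a closed subgroup of a torus of dimension $q=\sum_{j\geq3}(c(\sigma_j)-1)$. Its character group is generated by $q$ elements, which gives $|A'/A'^2|\le2^q$.

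Summing over the possible tuples $(\sigma_3,\dots,\sigma_d)$, we find at most $\prod_{j\ge3}\beta(W_j)$ classes. By Lemma 3.1 this is at most $3^m$. ∎

Theorem 2.4 and Proposition 3.2 give the bound.

**Theorem 3.3** *For every feasible configuration in format $n_1\ge\dots\ge n_d$,*

$$
\nu(\Lambda)\le3^{(n_3-1)+\dots+(n_d-1)}.
$$

### 3.2 Exponentially many classes

For $\mathbf X\in V$, consider the positive semidefinite operator $\rho=(M^{(1)}_{\mathbf X})^{\mathsf T}M^{(1)}_{\mathbf X}$ on $\bigotimes_{j\ge2}\mathbb R^{n_j}$. It determines $\mathbf X$ up to an orthogonal transformation of the first mode. Its nonzero eigenvalues are those of $G^{(1)}_{\mathbf X}$, and its partial traces onto the single factors are $G^{(2)}_{\mathbf X},\dots,G^{(d)}_{\mathbf X}$. If $n_1\ge n_2\cdots n_d$, then every positive semidefinite $\rho$ arises in this way.

Our building block is a real version of the Bell-diagonal states of quantum information theory. Let $\mathscr K$ be the set of symmetric operators on $\mathbb R^2\otimes\mathbb R^2$ that have eigenvalues $\pm\frac1{10},\pm\frac2{10}$ and both partial traces zero.

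**Lemma 3.4** *Under conjugation by $\mathrm O(2)\times\mathrm O(2)$, the set $\mathscr K$ has exactly three orbits.*

*Proof* Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. A symmetric operator with zero partial traces is a linear combination of $J\otimes J$ and of operators $A\otimes A'$ with $A,A'$ symmetric and traceless. Since $J$ anticommutes with such matrices, the operator commutes with $J\otimes J$.

Identify $\mathbb R^2\otimes\mathbb R^2$ with $\mathbb R^{2\times2}$. The eigenspaces of $J\otimes J$ are the plane $E_+$ of multiples of rotations and the plane $E_-$ of multiples of reflections. The projector onto a unit vector in either plane has both partial traces equal to $I/2$. So $\mathscr K$ consists of all symmetric operators with the given eigenvalues that preserve $E_+$ and $E_-$.

A pair of rotations by angles $\alpha,\alpha'$ rotates these planes by $\alpha-\alpha'$ and $\alpha+\alpha'$, which can be chosen independently. A general pair of orthogonal matrices preserves the planes if its two determinants agree, and exchanges them otherwise. The orbits therefore correspond to the three ways of splitting four distinct eigenvalues into two unordered pairs. ∎

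To make many copies of this block independent, we use the equality case of a trace inequality. It is of the kind called basic inequalities in [14].

**Theorem 3.5** *Assume $n_1\ge n_2\cdots n_d$, and let*

$$
k=\lfloor n_3/2\rfloor\quad\text{if } d=3,\qquad
k=\sum_{j\ge3\text{ odd}}\lfloor (n_j-1)/2\rfloor\quad\text{if }d\ge4 .
$$

*There is a configuration $\Lambda$ for which $\mathscr S_\Lambda$ consists of exactly $3^k$ orthogonal orbits. Moreover, $\nu(\Lambda_{\mathbf X})\ge3^k$ for all $\mathbf X$ in a nonempty open subset of $V$. If $n_d\ge3$, then $k\ge m/6$.*

*Proof* Split each $\mathbb R^{n_j}$, $j\ge2$, into consecutive coordinate lines and planes. A *cell* is a tensor product of one such subspace from each of these modes.

We can choose the splittings and $k$ *marked* cells so that each marked cell is a product of two planes and $d-3$ lines, and no plane is used twice. For $d=3$ this is clear. For $d\ge4$ and each odd $j\geq3$, pair $\lfloor(n_j-1)/2\rfloor$ planes of mode $j$ with planes of mode $j-1$. This leaves a line in every mode.

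Choose diagonal matrices $h_j$ with positive integer entries that are constant on each line or plane and decrease strictly from one to the next. By using sufficiently different scales in different modes, we arrange that

$$
H=\sum_{j\ge2}I\otimes\dots\otimes h_j\otimes\dots\otimes I
$$

takes different values on different cells. Consider the operators

$$
\rho=H+K_1+\dots+K_k,\tag{3.1}
$$

where $K_i\in\mathscr K$ acts on the $i$th marked cell. They are positive definite and all have the same eigenvalues. They also have the same partial traces, namely those of $H$, which have the form $a_jh_j+b_jI$ with $a_j>0$. This defines a configuration $\Lambda$.

Conversely, let $\rho'$ be symmetric with the same eigenvalues and partial traces as an operator $\rho$ of the form (3.1). The partial traces give

$$
\operatorname{tr}(\rho'H)=\operatorname{tr}(\rho H).\tag{3.2}
$$

For each eigenvalue $t$ of $H$, let $Q_t$ be the projector onto the sum of the cells on which $H\ge t$. Then $H$ is a combination of the $Q_t$ with positive coefficients. Since $\|K_i\|<\frac12$, each $Q_t$ is a spectral projector of $\rho$ for its largest eigenvalues, and a gap separates these from the others.

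Ky Fan's maximum principle gives $\operatorname{tr}(\rho'Q_t)\le\operatorname{tr}(\rho Q_t)$, with equality only if $Q_t$ is the corresponding spectral projector of $\rho'$. By (3.2), equality holds for every $t$. Thus $\rho'$ preserves each cell and has the same eigenvalues there as $\rho$.

It follows that $\rho'=H+\sum_iK'_i$, where $K_i'$ acts on the $i$th marked cell with eigenvalues $\pm\frac1{10},\pm\frac2{10}$. The partial traces of $\sum_i K_i'$ vanish. As the $K'_i$ are traceless and no plane is shared, the partial traces of each $K'_i$ vanish separately. So $\rho'$ has the form (3.1).

The orthogonal matrices commuting with $a_jh_j+b_jI$ are those that preserve each of our lines and planes. Hence

$$
\mathscr S_\Lambda/\mathrm O\cong\big(\mathscr K/(\mathrm O(2)\times\mathrm O(2))\big)^k,
$$

which has $3^k$ points by Lemma 3.4. Corollary 2.5 gives the open set.

Finally, $\lfloor(n-1)/2\rfloor\ge(n-1)/3$ for $n\ge3$. Since the $n_j$ are nonincreasing, the odd $j$ contribute at least half of $\sum_{j\ge3}\lfloor(n_j-1)/2\rfloor$. This gives $k\ge m/6$ when $n_d\ge3$. ∎

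*Remark 3.6* For $d=3$ and $n_1\ge n_2n_3$ we have proved

$$
3^{\lfloor n_3/2\rfloor}\le\max_{\Lambda\in\mathfrak F}\nu(\Lambda)\le3^{n_3-1}.
$$

For $n_3=2$ the maximum is therefore exactly three. We do not know it for larger $n_3$. For $n\times\dots\times n$ tensors, padding the examples with zeros gives $3^{\lfloor\sqrt n/2\rfloor}$ classes, and we do not know whether the growth is exponential in $n$.

### 3.3 Binary tensors

Now let $n_1=\dots=n_d=2$. We write a configuration as $(t;\lambda_1,\dots,\lambda_d)$, where $t=|\Lambda|$ and $\lambda_j$ is the *smaller* eigenvalue in mode $j$.

**Theorem 3.7** *For a feasible configuration of $2\times\dots\times2$ tensors, $\nu(\Lambda)=2$ if some set $S$ of three modes satisfies*

$$
\sum_{j\in S}\lambda_j>t+2\sum_{j\notin S}\lambda_j.\tag{3.3}
$$

*Otherwise $\nu(\Lambda)=1$.*

*Proof* By [10], $\mathfrak F$ is given by $0\le\lambda_j\le t/2$ and $\lambda_j\le\sum_{l\ne j}\lambda_l$. Its extreme rays are spanned by $\pi_T=(2;\mathbf 1_T)$, where $T\subseteq\{1,\dots,d\}$ and $|T|\ne1$; see [4, proof of Theorem 5].

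Let $\mathbf e_T$ be the unit tensor whose index is $2$ exactly in the modes in $T$, and let $x_T$ be the corresponding entry. We include the following irreducible semi-invariants among the generators:

- $p_\emptyset=x_\emptyset$, of weight $\frac12\pi_\emptyset$;
- $p_{ab}=x_\emptyset x_{ab}-x_ax_b$, of weight $\pi_{ab}$;
- for $|S|=3$, Cayley's hyperdeterminant $p_S$ of the subtensor $(x_T)_{T\subseteq S}$, of weight $2\pi_S$.

*Step 1: only these can be essential.* Let $|T|\ge4$, and split $T$ into sets $T_1,T_2$ of size at least two. The tensors

$$
\mathbf e_\emptyset+\mathbf e_T\qquad\text{and}\qquad(\mathbf e_\emptyset+\mathbf e_{T_1}+\mathbf e_{T_2}+\mathbf e_T)/\sqrt2
$$

both realize $\pi_T$. Their matricizations with row modes $T_1$ have ranks two and one, so $\pi_T$ is not rigid.

Any semi-invariant essential for $\pi_T$ has weight proportional to $\pi_T$, by extremality. If there were one, $\pi_T^\flat$ would be a positive multiple of $\pi_T$, contrary to Theorem 2.4. Hence $\pi_T\in C_g$ for every irreducible semi-invariant $g$. For $|T|\le3$ the same holds unless $g$ is proportional to $p_T$. So $C_g=\mathfrak F$ for every $g$ outside our list.

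*Step 2: $p_S$ is essential exactly when (3.3) holds.* Let $S=\{a,b,c\}$ and

$$
\ell(\Lambda)=\sum_{j\in S}\lambda_j-2\sum_{j\notin S}\lambda_j-t .
$$

Suppose that $p_S(\mathbf Y)=0$ for some $\mathbf Y\in\mathscr H^{\mathbb C}_\Lambda$. Then there are three nonzero vectors, one for each mode in $S$, such that contracting the subtensor with any two of them gives zero [5, Chap. 14]. After a unitary transformation of these modes we therefore have $x_{ab}=x_{ac}=x_{bc}=x_{abc}=0$.

Every nonzero entry $x_T$ now satisfies $|T\cap S|-2|T\setminus S|\le1$. Multiplying by $|x_T|^2$ and summing gives

$$
\sum_{j\in S}G^{(j)}_{22}-2\sum_{j\notin S}G^{(j)}_{22}\le t .
$$

Here $G^{(j)}_{22}\ge\lambda_j$, with equality for $j\notin S$. Thus $\ell(\Lambda)\le0$.

For the converse, let $C'$ be the cone generated by the $\pi_T$ with $T\ne S$ and by the sums $\pi_S+\pi_{S\cup\{l\}}$ with $l\notin S$. Such a sum satisfies $\ell=0$. It is realized by

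$$
\mathbf e_a+\mathbf e_b+\mathbf e_c+\mathbf e_{S\cup\{l\}},
$$

which has ordered diagonal Gram matrices and on which $p_S$ vanishes. Together with Step 1 and Lemma 2.2(i), this gives $C'\subseteq C_{p_S}$.

We have $\ell(\pi_S)=1$, and $\ell(\pi_T)=0$ for pairs $T\subset S$. For every other $T$ we have $\ell(\pi_T)<0$, and

$$
\pi_S+\theta\pi_T\in C'\quad\text{for some }\theta>0.\tag{3.4}
$$

Indeed, one of the following identities applies:

$$
\begin{aligned}
2\pi_S+\pi_\emptyset&=\pi_{ab}+\pi_{ac}+\pi_{bc},\\
\pi_S+\pi_T&=\pi_{S\setminus\{j\}}+\pi_{T\cup\{j\}}&&\text{if }T\not\subseteq S,\ j\in S\setminus T,\\
\pi_S+\pi_T&=\pi_{S\cup\{l\}}+\pi_{T\setminus\{l\}}&&\text{if }T\supsetneq S,\ l\in T\setminus S .
\end{aligned}\tag{3.5}
$$

Now let $\ell(\Lambda)\le0$. Write $\Lambda=\gamma\pi_S+\Lambda'$ with $\Lambda'\in C'$ and $\gamma\ge0$ minimal. If $\gamma>0$, then $\ell(\Lambda')<0$, so a representation of $\Lambda'$ involves some $\pi_T$ with $\ell(\pi_T)<0$. By (3.4) we could then decrease $\gamma$. Hence $\gamma=0$, and $p_S$ is not essential.

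In the last two steps we use that $\nu(\Lambda)\le|\Pi(\{F\ne0\})|$ for any semi-invariant $F$ divisible by $f_\Lambda$. This holds because $\{F\neq0\}$ is dense in $\Omega_\Lambda$.

*Step 3: no hyperdeterminant is essential.* Consider the pairs $T$ for which $p_T$ is essential. By Lemma 2.2(ii), no two are disjoint, since $\pi_{ab}+\pi_{cl}=\pi_{ac}+\pi_{bl}$. By the first identity in (3.5), no three form a triangle. So they share a mode, say mode $1$, and $f_\Lambda$ divides $F=p_\emptyset\prod_{l\ge2}p_{1l}$.

Where $x_\emptyset\ne0$, we may use $p_{1l}$ as a coordinate in place of $x_{1l}$. The components of $\{F\ne0\}$ are therefore given by the signs of the $d$ factors. The group $\mathrm D$ changes these signs independently: use $\mathbf X\mapsto-\mathbf X$ for $p_\emptyset$, and $\operatorname{diag}(1,-1)$ in mode $l$ for $p_{1l}$. Thus $\nu(\Lambda)=1$.

*Step 4: some $p_S$ with $|S|=3$ is essential.* Its weight is even, so its sign is $\mathrm D$-invariant. Both signs occur on $\Omega_\Lambda$, and hence $\nu(\Lambda)\ge2$.

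By (3.4) and Lemma 2.2(ii), every other essential $p_T$ belongs to a pair $T\subset S$. By (3.5), at most two such pairs occur. So, for a suitable labelling, $f_\Lambda$ divides $F=p_Sp_{ab}p_{ac}$. This polynomial involves only the subtensor on $S$, so we may take $d=3$ when counting $\Pi(\{F\ne0\})$.

By [3], the sets $p_S>0$ and $p_S<0$ are the $\mathrm{GL}(2,\mathbb R)^3$-orbits of

$$
\mathbf X_+=\mathbf e_\emptyset+\mathbf e_{abc}\qquad\text{and}\qquad\mathbf X_-=\mathbf e_\emptyset-\mathbf e_{ab}-\mathbf e_{ac}-\mathbf e_{bc}.
$$

At $(A_a,A_b,A_c)\cdot\mathbf X_\pm$ we have $p_{ab}=\det A_a\det A_b\,q_\pm(v)$, where $v$ is the first row of $A_c$ and

$$
q_+(v)=v_1v_2,\qquad q_-(v)=-v_1^2-v_2^2.
$$

The formula for $p_{ac}$ is analogous.

On the orbit of $\mathbf X_-$, therefore, $F$ has no zeros. Using $\mathrm D$ we can make all three determinants positive, so this orbit contributes one class.

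On the orbit of $\mathbf X_+$, the condition $F\neq0$ says that the first rows of $A_b$ and $A_c$ have no zero entry. We make these rows positive by multiplying on the right with a triple $(D_bD_c,D_b,D_c)\in\mathrm D$, which fixes $\mathbf X_+$. We then make the determinants positive by multiplying on the left with $\operatorname{diag}(1,-1)$ where necessary. The resulting triples form a connected set. So this orbit also contributes one class, and $\nu(\Lambda)=2$. ∎

*Remark 3.8* Condition (3.3) resembles the "three long sides" criterion for planar polygons [12]. For $d=3$ its complement is the known polytope of the W class; see [20].

The two inequivalent tensors in [9, Sect. 2.4] have $t=10$ and $\lambda_1=\lambda_2=\lambda_3=3$, so they lie in the same deformation class. The tensors $\mathbf X_+$ and $\mathbf X_-/\sqrt2$ also share their singular values, but lie in different classes. By padding with zeros and Corollary 2.5, every format with $n_3\ge2$ contains a nonempty open set of tensors whose singular values admit more than one class.
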